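\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pis}{\pi^{\mathrm{split}}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the Price of Splitting in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction spends separate data on training and calibration, whereas full conformal prediction uses every point for both. We determine what this costs in expected set size, assuming nothing about the distribution or the stability of the algorithm. Given any conformal predictor on $n$ points, we construct a split conformal predictor at the same significance level with $(1+\varepsilon)n$ training and $(1+\varepsilon)n$ calibration points. It includes each label with at most $O(1/\varepsilon)$ times the original probability, plus $\exp(-n^{1/11})$. The same factor controls the excess size over the oracle, and it falls to $1+\zeta$ with $O(n/\zeta^2)$ points. Together with lower bounds, this determines how much the sample must grow to preserve expected size up to a constant. For a growing label space, the factor is $1$ up to order $\sqrt n$ labels and exactly $2$ from there up to $\exp(n^{1/11})$ labels. It is finite if and only if the number of labels is at most exponential in $n$.
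\end{abstract}

\section{INTRODUCTION}

Consider a vendor whose product returns a set of candidate labels with a guaranteed error frequency. It uses split conformal prediction \citep{papadopoulos2002,vovk2005}: a score is trained on one part of the data, and a threshold is calibrated on the rest. A competitor offers the same guarantee through full conformal prediction, which sets no data aside.

A customer comparing the two will ask: \emph{how much more data does the vendor need to make its sets as small as the competitor's?} A natural guess is twice as much, one copy for training and one for calibration. The guess is hard to justify. The competitor may refit an unstable algorithm for every candidate label, so that no single fitted model describes its behavior. Moreover, calibration moves the coverage by about $n^{-1/2}$. When there are many labels, such a small move can multiply the expected size many times over.

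\citet{dhillon2024} derived an exact finite-sample formula for the expected size of split conformal sets, by integrating over labels the probability that each is included. Their formula concerns a given score, and they left open how the number of calibration points affects the result. We take their label-by-label view and compare split conformal prediction with every predictor that is valid under exchangeability. The guess of two turns out to be exactly right for a wide range of label spaces, and wrong for small and for very large ones.

Our contributions are the following:
\begin{itemize}
\item We match any conformal predictor on $n$ points, label by label and up to a constant factor, by a split conformal predictor on $(2+\varepsilon)n$ points (cf.~Section~\ref{sec:theory}).
\item We prove lower bounds showing that the price of splitting jumps from $1$ to $2$ at $\sqrt n$ labels, and we find where it becomes infinite (cf.~Section~\ref{sec:theory}).
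\item We construct the score explicitly, using the given predictor as a black box (cf.~Section~\ref{sec:score}).
\end{itemize}

\section{BACKGROUND}

The data $Z_i=(X_i,Y_i)$ are i.i.d.\ from an arbitrary distribution $P$ on $\mathcal X\times\Y$. We fix a significance level $\alpha\in(0,1)$ and write $q=1-\alpha$ and $Pf=\int f\,dP$. On $\Y$, both $|\cdot|$ and $dy$ denote the Lebesgue or counting measure. All functions are measurable.

A possibly randomized predictor on $n$ points is described by $\phi(S,z)\in[0,1]$, the probability that its set at $x$ contains $y$ given the sample $S$, where $z=(x,y)$. Its \emph{inclusion probability} and expected size are
\begin{equation}\label{eq:size}
\pi(z)=\E\,\phi(Z_{1:n},z),\qquad \size(\pi)=\int\!\!\int_\Y\pi(x,y)\,dy\,P_X(dx).
\end{equation}
We call the predictor \emph{conformal} if $\phi$ is symmetric in $S$ and, for every sample $T=(z_1,\dots,z_{n+1})$,
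\begin{equation}\label{eq:conformal}
\frac1{n+1}\sum_{u=1}^{n+1}\phi(T\setminus u,z_u)\ge q,
\end{equation}
where $T\setminus u$ omits the $u$th point. We call it \emph{exact} if equality always holds.

Full conformal prediction satisfies \eqref{eq:conformal} for every symmetric algorithm, and its smoothed version is exact \citep{vovk2005}. In fact, every predictor with coverage $q$ under all exchangeable distributions satisfies \eqref{eq:conformal} after its input is shuffled, as one sees by applying its guarantee to a random ordering of $T$. Shuffling does not change $\pi$.

A \emph{split conformal predictor} uses $N$ training points to build a non-conformity score $R(x,y)$. Training may be randomized. As in \citet{romano2020}, the score may also use one independent uniform variable per data point. The threshold $\tau$ is the $j$th smallest value among $m$ calibration scores and $\infty$, where $j=\lceil q(m+1)\rceil$, and the prediction set is $\{y:R(x,y)\le\tau\}$. We write $\pis$ for its inclusion probability.

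Its coverage is at least $q$, even conditionally on the training. If the scores are continuous and $j\le m$, its coverage $U$ given both training and calibration has the $\mathrm{Beta}(j,m+1-j)$ law, independently of the training \citep{vovk2012}. That is,
\begin{equation}\label{eq:binomial}
\pr{U\ge u}=\pr{\Bin(m,u)\le j-1}.
\end{equation}
This is the binomial term in the expected size formula of \citet{dhillon2024}.

\section{RELATED WORK}

The efficiency lost by splitting has mostly been studied for well-behaved algorithms. \citet{lei2018} compare split and full conformal intervals with oracle intervals under stability and regularity assumptions. \citet{das2026} optimize the split through asymptotic expansions of the expected length, assuming smooth noise and convergence rates for the fitted model. \citet{linusson2014} compare the two methods empirically for unstable classifiers. Cross-conformal prediction and the jackknife+ \citep{vovk2015,barber2021} reuse the data, at the cost of a weaker coverage guarantee. We know of no earlier multiplicative comparison of expected sizes that holds for all algorithms and distributions.

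Universality theorems identify the predictors valid under exchangeability with \emph{full} conformal predictors \citep{nouretdinov2003,tibshirani2026}, and \citet{vovk2025} compares these with predictors valid only for i.i.d.\ data. When $P$ is known, a fixed score is optimal \citep{tibshirani2026}, so nothing is gained by refitting. When $P$ is drawn from a prior, the optimal predictor does refit \citep{hoff2023}. We ask whether one split conformal predictor can keep up with a given predictor under every $P$ at once.

Several of our tools come from earlier work. Describing a score by nested sets follows \citet{gupta2022}. A single run of full conformal prediction can have coverage far from its target \citep{bian2023}, so we average over subsamples, a device whose stabilizing effect is studied by \citet{soloff2024}. Lemma~\ref{lem:loo} is a two-sided form of the martingale argument by which \citet{adenali2023} turn leave-one-out bounds into risk bounds. Lemma~\ref{lem:density} rests on a path identity of the kind introduced by \citet{jarzynski1997} and \citet{neal2001}.

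\section{THEORETICAL QUANTIFICATION}\label{sec:theory}

\begin{table}[t]
\caption{\textbf{Price of splitting for different label spaces.} The price is the factor by which the sample must grow for split conformal prediction to match every conformal predictor on $n$ points, up to a constant in expected size. Here $|\Y_n|\to\infty$.}
\label{tab:price}
\centering
\begin{tabular}{lc}
\toprule
\textbf{Number of labels}&\textbf{Price}\\
\midrule
$|\Y_n|=O(\sqrt n)$&$1$\\
$|\Y_n|/\sqrt n$ unbounded and $\log|\Y_n|\le n^{1/11}$&$2$\\
$|\Y_n|/\sqrt n$ unbounded and $\log|\Y_n|=O(n)$&finite, at least $2$\\
$(\log|\Y_n|)/n$ unbounded&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

By \eqref{eq:size}, it suffices to compare inclusion probabilities. A large label space can contain many labels that are each included very rarely, so the comparison has to be multiplicative. With $\delta_n=\exp(-n^{1/11})$, we aim for
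\begin{equation}\label{eq:in}
\pis(z)\le K\,\pi(z)+\delta_n\qquad\text{for all $P$ and all $z$}.
\end{equation}
We also want labels that were rarely excluded to remain so:
\begin{equation}\label{eq:out}
1-\pis(z)\le K\,(1-\pi(z))+\delta_n\qquad\text{for all $P$ and all $z$}.
\end{equation}
Our main result is that slightly more than $n$ points for each of the two tasks achieve both. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Matching any conformal predictor]\label{thm:main}
Let $\varepsilon\in(0,1]$ and $n\ge n_0(\alpha,\varepsilon)$. For every conformal predictor on $n$ points, there is a score trained on $\lceil(1+\varepsilon)n\rceil$ points whose split conformal predictor, with any $m\ge(1+\varepsilon)n$, satisfies \eqref{eq:in} with $K=500/\varepsilon$. If the given predictor is exact, \eqref{eq:out} holds as well.
\end{theorem}

The threshold $n_0$ does not depend on the predictor or on the feature and label spaces. A larger constant multiple of $n$ brings $K$ as close to one as desired (cf.~Appendix~\ref{app:near}).

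\begin{theorem}[Matching with a factor close to one]\label{thm:near}
There is an absolute constant $C$ such that, for $\zeta\in(0,1]$ and $n\ge n_0(\alpha)$, the conclusions of Theorem~\ref{thm:main} hold with $K=1+\zeta$ whenever $N,m\ge Cn/(\alpha q\zeta^2)$.
\end{theorem}

Next, we ask how much data is necessary. Fix finite label spaces $\Y_n$ with $|\Y_n|\to\infty$. Call $\beta$ \emph{sufficient} if there is a constant $K$ with the following property. For all large $n$, every feature space and every conformal predictor on $n$ points with labels in $\Y_n$, some split conformal predictor with $N+m\le\beta n$ satisfies
\[
\size(\pis)\le K\size(\pi)\qquad\text{for all }P.
\]
The \emph{price of splitting} is the infimum of the sufficient $\beta$. We prove the following in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Price of splitting]\label{thm:price}
For every $\alpha\in(0,1)$, the price of splitting is as given in Table~\ref{tab:price}.
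\end{theorem}

\subsection{Insights}

\paragraph{Number of Calibration Points}
\citet{dhillon2024} found little effect of the calibration size in most of their experiments. Our results show how this depends on the label space. With $O(\sqrt n)$ labels, $\varepsilon n$ calibration points preserve the expected size up to a constant. With more labels, $(1-\varepsilon)n$ calibration points can lose an unbounded factor, whatever the score and even if $P$ is known.

\paragraph{Number of Training Points}
Our lower bound uses one family of distributions on which nearly $n$ points are needed for training and nearly $n$ for calibration. Full conformal prediction does both with the same $n$ points. The factor of two therefore cannot be avoided by adapting the split to the family.

\paragraph{Non-conformity Score}
Apart from these factors, nothing is lost by restricting attention to a pretrained score and a single threshold. The predictors covered by the formula of \citet{dhillon2024} are, in this sense, competitive with all predictors valid under exchangeability.

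\subsection{Conditional and Excess Size}

Since \eqref{eq:in} holds label by label, it also bounds the expected size at each test feature. Combined with \eqref{eq:out}, it controls the distance to the oracle size
\[
s^*(P)=\min\{\size(f):0\le f\le1,\ Pf\ge q\}.
\]
For this finer comparison, we round $j=q(m+1)$ up or down at random so that the coverage is exactly $q$. Theorems~\ref{thm:main} and~\ref{thm:near} hold for either rounding. The proof of the following is in Appendix~\ref{app:excess}.

\begin{corollary}[Conditional and excess expected size]\label{cor:excess}
Let $|\Y|<\infty$. In the setting of Theorem~\ref{thm:main} or~\ref{thm:near}, for every conformal predictor, every $P$ and every $x$,
\[
\int_\Y\pis(x,y)\,dy\le K\int_\Y\pi(x,y)\,dy+\delta_n|\Y|.
\]
With random rounding, we also have
\[
\size(\pis)-s^*(P)\le K\big(\size(\pi)-s^*(P)\big)+2\delta_n|\Y|/\alpha.
\]
\end{corollary}

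Thus, on a fixed label space of finite size, any polynomial rate of convergence to the oracle attained by a conformal predictor, over any class of distributions, is attained by a split conformal predictor.

\section{SCORE CONSTRUCTION}\label{sec:score}

We may take $\phi$ to be exact. Indeed, multiplying $\phi(S,z)$ by $q$ and dividing by the left side of \eqref{eq:conformal} at $T=(S,z)$ gives an exact predictor that is nowhere larger.

\paragraph{Averaging over Subsamples}
For a sample $T$ with more than $n$ points, let $\phi(T,z)$ be the average of $\phi(S,z)$ over its subsamples $S$ of size $n$. Averaging \eqref{eq:size} and \eqref{eq:conformal} gives
\begin{equation}\label{eq:exact}
\E\,\phi(Z_{1:M},z)=\pi(z)\quad(M\ge n),\qquad\frac1{|T|}\sum_u\phi(T\setminus u,z_u)=q\quad(|T|>n).
\end{equation}
The coverage of this average still fluctuates by about $n^{-1/2}$. Calibration must be able to enlarge it without bringing in labels that $\phi$ rarely includes.

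\paragraph{Deleting Covered Points}
We make $\phi$ supply the extra labels itself. If we delete covered points slightly more often than uncovered ones, \eqref{eq:exact} forces it to cover more of those that remain. For $\gamma\in(0,1]$, set
\begin{equation}\label{eq:param}
N=\lceil(1+\gamma)n\rceil,\quad\sigma=\sqrt{\frac{q\alpha}N},\quad b=\lceil n^{4/5}\rceil,\quad\ell=\lceil n^{17/20}\rceil,\quad\Delta=\frac{\sqrt\gamma}4,\quad\theta=\frac\Delta{b\sigma}.
\end{equation}
Let $D_0$ be the $N$ training points. For $0\le r<\ell$, obtain $D_{r+1}$ from $D_r$ by deleting its point $u$ with probability
\begin{equation}\label{eq:delete}
\frac{1+\theta\,(\phi(D_r\setminus u,Z_u)-q)}{N-r}.
\end{equation}
These probabilities sum to one by \eqref{eq:exact}. Writing $\phi_r=\phi(D_r,\cdot)$, define
\begin{equation}\label{eq:F}
F_s=\min\Big\{1,\ \phi_0+\frac1b\sum_{r=1}^s\phi_r\Big\}\quad(0\le s\le\ell),\qquad F_{\ell+1}=1.
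\end{equation}
The function $1-\phi$ is exact with $q$ and $\alpha$ exchanged. Applying the same procedure to it, starting from the same $D_0$, gives functions $F'_s$, and we set $F_{-s}=1-F'_s$.

\paragraph{From Nested Functions to a Score}
Given $0=F_{-J}\le\dots\le F_J=1$, interpolate linearly in the index and let
\begin{equation}\label{eq:score}
R(z)=\inf\{t\in[-J,J]:F_t(z)\ge V\},\qquad V\sim\mathrm{Unif}(0,1).
\end{equation}

\paragraph{Why the Factor Is Bounded}
The following informal calculation guides the proof. After $s$ deletions, the coverage has risen by about $t\sigma$, where $t=s\theta\sigma$. A sample reached at that time with coverage $q+v\sigma$ is about $\exp(tv-t^2/2)$ times more likely than under i.i.d.\ sampling. By \eqref{eq:binomial}, calibration asks for that much coverage with probability about $\exp(-mv^2/2N)$. The product is at most $\exp(-(1-N/m)t^2/2)$, which is integrable in $t$ once $m>N$. Most of the work lies in proving a suitable form of the rise in coverage for an arbitrary $\phi$.

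\section{CONCLUSIONS}

We have compared split conformal prediction with all predictors valid under exchangeability, in terms of expected set size. For label spaces of up to $\exp(n^{1/11})$ labels, our vendor can match any competitor up to a constant with just over twice the data. Beyond order $\sqrt n$ labels, no smaller factor suffices.

The results are statistical: the score averages over exponentially many subsamples, and we have not optimized $K$ or $n_0$. We do not know the exact price in the part of the third row of Table~\ref{tab:price} not covered by the second, nor whether $K$ can approach one with only $(2+\varepsilon)n$ points.

\appendix
\section{PROOFS}

Throughout, $\phi$ is exact and $T_i=(Z_1,\dots,Z_i)$. For a function $g(T,z)\in[0,1]$ that is symmetric in $T$, we write
\[
Pg(T)=\int g(T,z)\,P(dz),\qquad\bar g(T)=\frac1{|T|}\sum_ug(T\setminus u,Z_u).
\]

\subsection{Preliminaries}

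\begin{lemma}[Leave-one-out and population averages]\label{lem:loo}
Let the $Z_i$ be i.i.d.\ from $P$, and let $0<\eta\le1$ and $L>0$.
\begin{enumerate}
\item[(i)] Let $S_1=\sum_i\bar g(T_i)$ and $S_2=\sum_iPg(T_{i-1})$, summed over a fixed interval of indices. With probability at least $1-2e^{-L}$, we have $|S_1-S_2|\le\eta S_2+4L/\eta$.
\item[(ii)] Suppose $g(T,\cdot)$ is the average of $g(S,\cdot)$ over the subsamples of size $n$, and $M>n$. With probability at least $1-2e^{-L}$,
\[
|\bar g(T_M)-Pg(T_M)|\le\eta\,Pg(T_M)+\frac{4L}{\eta(M-n)}.
\]
\item[(iii)] For $M>n$ and $a>0$, $\pr{|P\phi(T_M)-q|>a}\le2\exp(-(M-n)a^2/16)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_i=g(T_{i-1},Z_i)$. Its mean given $T_{i-1}$ is $Pg(T_{i-1})$. Let $\mathcal H_i$ consist of the events invariant under permutations of the first $i$ points. Then $\E[G_i\mid\mathcal H_i]=\bar g(T_i)$, and $G_{i+1},G_{i+2},\dots$ are $\mathcal H_i$-measurable.

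Any $G\in[0,1]$ satisfies $\E e^{\lambda G}\le\exp((e^\lambda-1)\E G)$ for real $\lambda$. Conditioning successively along each of the two filtrations gives
\[
\E\exp\Big(\lambda\sum G_i-(e^\lambda-1)S_2\Big)\le1,\qquad\E\exp\Big(-\lambda\sum G_i+(1-e^{-\lambda})S_1\Big)\le1.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\tfrac12\big[(1-e^{-\lambda})S_1-(e^\lambda-1)S_2\big]\Big)\le1.
\end{equation}
Take $\lambda=\pm\log(1+\eta)$ and apply Markov's inequality. Each of the bounds $S_1\le(1+\eta)S_2+4L/\eta$ and $S_2\le(1+\eta)S_1+4L/\eta$ fails with probability at most $e^{-L}$. Together they imply (i).

For (ii), sum over $n<i\le M$. Given $\mathcal H_M$, the means of $S_1$ and $S_2$ are $(M-n)\bar g(T_M)$ and $(M-n)Pg(T_M)$. By Jensen's inequality, \eqref{eq:mgf} holds for these means, and we conclude as before. For (iii), we may assume $a\le1$. Apply (ii) with $\bar\phi=q$, $\eta=a/2$ and $L=(M-n)a^2/16$.
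\end{proof}

\begin{lemma}[Calibration of nested functions]\label{lem:nested}
Use the score \eqref{eq:score}, with $j\in[1,m]$ equal to either rounding of $q(m+1)$. Then $\pis(z)=\E F_\tau(z)$, the variable $U=PF_\tau$ is independent of the training, and
\begin{equation}\label{eq:telescope}
F_\tau\le F_0+\sum_{s=0}^{J-1}(F_{s+1}-F_s)\ind{U\ge PF_s}.
\end{equation}
For $a\ge1/m$ and either sign,
\begin{equation}\label{eq:betatail}
\pr{\pm(U-q)\ge a}\le\exp\Big(-\frac{m(a-1/m)^2}{2(q\alpha+a)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $R(z)\le t$ exactly when $V\le F_t(z)$. This gives the formula for $\pis$. It also shows that, given the training, the scores have the continuous distribution function $t\mapsto PF_t$, so $U$ has the law \eqref{eq:binomial}. Since $\tau>s$ implies $U\ge PF_s$, we get \eqref{eq:telescope}.

Finally, $j-1\le qm+1$ and $j\ge qm-1$. Apply Chernoff's bound to \eqref{eq:binomial} and its complement. The Bernoulli divergence between $u$ and $u'$ is at least $(u-u')^2/(2\max_ww(1-w))$, with $w$ ranging between them, and $w(1-w)\le q\alpha+a$ when $|w-q|\le a$. This gives \eqref{eq:betatail}.
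\end{proof}

\subsection{The Deletion Process}

We use the parameters \eqref{eq:param} and take $n$ large. In this subsection, all asymptotic notation denotes deterministic bounds that depend only on $n$, $\alpha$ and $\gamma$.

Relabel the training points so that the $r$th deleted point is $Z_{N-r+1}$ and the survivors are in uniformly random order. Then $D_r=T_{N-r}$. By \eqref{eq:delete}, the law $Q$ of the relabeled sequence has density
\[
\Lambda=\prod_{r=1}^\ell(1+\theta\xi_r),\qquad\xi_r=\phi_r(Z_{N-r+1})-q,
\]
with respect to $P^N$. By \eqref{eq:exact}, $\xi_r$ has mean zero given $\mathcal H_{N-r+1}$ under $P^N$. Hence the partial products form a martingale, and $\E_{P^N}\Lambda^2\le(1+\theta^2)^\ell$. For every event $E$, this gives
\begin{equation}\label{eq:change}
Q(E)\le e^{\theta^2\ell/2}\sqrt{P^N(E)}.
\end{equation}
Define
\[
c_r=P\phi_r,\qquad t_s=s\theta\sigma,\qquad v_s=\frac{PF_s-q}\sigma,\qquad W_s=\theta\sum_{r=1}^s(c_r-q).
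\]

\begin{lemma}[Distortion caused by deletion]\label{lem:density}
For all $s\le\ell$ and all $z$, $\E_Q[\phi_s(z)e^{-W_s}]\le\pi(z)$.
\end{lemma}

\begin{proof}
Since $e^{W_s}\ge\prod_{r\le s}(1+\theta(c_r-q))$, the martingale property bounds the left side by
\[
\E_{P^N}\Big[\phi_s(z)\prod_{r=1}^s\frac{1+\theta\xi_r}{1+\theta(c_r-q)}\Big].
\]
The $r$th factor is a function of $T_{N-r+1}$ and has mean one given $T_{N-r}$. Integrating out $Z_N,\dots,Z_{N-s+1}$ in this order leaves $\E_{P^N}\phi(T_{N-s},z)=\pi(z)$.
\end{proof}

The next lemma is the central step. It bounds the distortion in terms of the coverage already gained.

\begin{lemma}[Distortion and coverage]\label{lem:work}
There is an event $\mathcal G$ with $Q(\mathcal G^c)\le\exp(-\Omega(n^{1/10}))$ on which $v_\ell\ge t_\ell/3$ and
\begin{equation}\label{eq:work}
W_s\le t_s(v_s+2\Delta)-t_s^2/2+1/2\qquad(0\le s\le\ell).
\end{equation}
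\end{lemma}

\begin{proof}
Set $L=2\theta^2\ell$, $\rho=4\sqrt{2L/(N-n)}$ and $\eta=n^{-1/5}$. Then
\[
\theta\asymp n^{-3/10},\qquad t_\ell\asymp n^{1/20},\qquad L\asymp n^{1/4},\qquad\rho\asymp n^{-3/8}.
\]
In particular, $\eta\rho$, $L/(\eta n)$ and $\sqrt\ell/n$ are all $o(\sigma)$. Define
\[
d_r=P\min\{\phi_r,1-\phi_0\},\qquad p^r_u=\phi(D_r\setminus u,Z_u),\qquad\Xi_r=\sum_{u>N-r}(p^0_u-q).
\]
Write $\avg_r$ for the average over $u\le N-r$. By \eqref{eq:exact},
\begin{equation}\label{eq:avg}
\avg_rp^r=q,\qquad\avg_rp^0=q-\frac{\Xi_r}{N-r}.
\end{equation}

\emph{Step 1: estimates under $P^N$.} We claim that, with $P^N$-probability at least $1-10\ell e^{-L}$, for all $r,s\le\ell$,
\begin{align}
|c_r-q|&\le\rho,\label{eq:a}\\
c_r-c_0&=\Xi_r/(N-r)+O(\eta d_r)+o(\sigma),\label{eq:b}\\
\avg_r(p^r-p^0)_+&\le2d_r+o(\sigma),\label{eq:c}\\
\sum_{r=0}^{s-1}\avg_r\big[p^r(1-p^r)\big]&\le4\sum_{r=1}^s(d_r+\rho)+4L.\label{eq:d}
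\end{align}
Bound \eqref{eq:a} follows from Lemma~\ref{lem:loo}(iii), since $N-r-n\ge(N-n)/2$. It implies
\[
P[\phi_r(1-\phi_r)]\le P[\phi_r(1-\phi_0)]+P(\phi_0-\phi_r)_+\le2d_r+2\rho,
\]
because $P(\phi_0-\phi_r)_+=P(\phi_r-\phi_0)_++c_0-c_r$. Now Lemma~\ref{lem:loo}(i), applied to $\phi(1-\phi)$ with $1$ in place of $\eta$, gives \eqref{eq:d}.

For \eqref{eq:b} and \eqref{eq:c}, the case $r=0$ is trivial. Fix $r\ge1$ and condition on $w=(Z_{N-r+1},\dots,Z_N)$, which is independent of $D_r$ under $P^N$. Let $H$ be distributed as the number of points of $w$ in a uniform subsample of size $n$ from $D_0$. For a sample $S$ of size $n$, let $\phi^w(S,z)$ be the mean value of $\phi$ after $H$ uniformly chosen points of $S$ are replaced by $H$ uniformly chosen points of $w$. Put $g^\pm=(\phi-\phi^w)_\pm$. Extend $\phi^w$ and $g^\pm$ to larger samples by averaging over subsamples.

By construction, $\phi^w(D_r,\cdot)=\phi_0$. Since $g^+\le\phi$ and $g^+\le1-\phi^w$,
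\begin{equation}\label{eq:pop}
Pg^+(D_r)\le d_r,\qquad Pg^+(D_r)-Pg^-(D_r)=c_r-c_0.
\end{equation}
The functions $\phi(D_0\setminus u,\cdot)$ and $\phi^w(D_r\setminus u,\cdot)$ differ only in the law of the number of points taken from $w$. The ratio of the two hypergeometric mass functions at $h$ is
\[
\frac{N-r-n+h}{N-r}\cdot\frac N{N-n}.
\]
This is affine in $h$, with slope $O(1/n)$ and mean one under the law of $H$. Since $\operatorname{Var}H\le r/4$, the total variation distance between the laws is $O(\sqrt\ell/n)=o(\sigma)$. Using \eqref{eq:avg}, we obtain
\[
\bar g^+(D_r)-\bar g^-(D_r)=\frac{\Xi_r}{N-r}+o(\sigma),\qquad\avg_r(p^r-p^0)_+\le\bar g^+(D_r)+o(\sigma).
\]
Apply Lemma~\ref{lem:loo}(ii) to $g^+$ and $g^-$. By \eqref{eq:a} and \eqref{eq:pop}, $Pg^-(D_r)\le d_r+2\rho$, so \eqref{eq:b} and \eqref{eq:c} follow. A union bound proves the claim.

\emph{Step 2: the event $\mathcal G$.} By \eqref{eq:change}, the estimates of Step 1 fail with $Q$-probability at most $\sqrt{10\ell}\,e^{-L/4}$. Under $Q$, given the unordered training data and the first $r$ deletions, \eqref{eq:delete} and \eqref{eq:avg} show that $\Xi_{r+1}-\Xi_r$ has mean
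\begin{equation}\label{eq:drift}
\mu_r=\avg_r\big[(1+\theta(p^r-q))(p^0-q)\big]=\theta q\alpha-\theta e_r-(1-\theta q)\frac{\Xi_r}{N-r},
\end{equation}
where $e_r=\avg_r[p^r(1-p^0)]\in[0,1]$. The increments lie in an interval of length one. By the maximal Azuma--Hoeffding inequality,
\begin{equation}\label{eq:azuma}
\max_{s\le\ell}\Big|\Xi_s-\sum_{r<s}\mu_r\Big|\le n^{19/40}
\end{equation}
except with probability $2\exp(-2n^{19/20}/\ell)$. The variable $c_0$ has the same law under $Q$ and $P^N$. So Lemma~\ref{lem:loo}(iii) gives $v_0\ge-t_\ell/2$ except with probability $\exp(-\Omega(n^{1/10}))$.

Let $\mathcal G$ be the event that this bound, \eqref{eq:azuma} and the estimates of Step 1 all hold. We work on $\mathcal G$ from now on. By \eqref{eq:drift} and \eqref{eq:azuma}, the maximum $\Xi^*=\max_r|\Xi_r|$ satisfies $\Xi^*\le n^{19/40}+\theta\ell+\ell\,\Xi^*/(N-\ell)$. Hence
\begin{equation}\label{eq:xistar}
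\Xi^*=O(n^{11/20}),\qquad\ell\,\Xi^*/n=o(\sqrt n).
\end{equation}

\emph{Step 3: the case $v_s>2\rho/\sigma$.} For large $n$, we have $t_\ell\le\rho/\sigma$. Thus \eqref{eq:a} gives $W_s\le t_s\rho/\sigma\le t_sv_s-t_s^2/2$. Also $v_s\ge t_\ell/3$. Both conclusions hold in this case.

\emph{Step 4: the case $v_s\le2\rho/\sigma$.} Since $s,b\le\ell$, definition \eqref{eq:F} gives
\[
F_s-\phi_0\ge\frac1\ell\sum_{r=1}^s\min\{\phi_r,1-\phi_0\}.
\]
Therefore $\sum_{r=1}^sd_r\le\ell(PF_s-c_0)\le3\ell\rho$. We have $p^r(1-p^0)\le p^r(1-p^r)+(p^r-p^0)_+$, and the last term vanishes for $r=0$. So \eqref{eq:c} and \eqref{eq:d} yield
\[
\theta\sum_{r<s}e_r=O(\theta\ell\rho)=o(\sqrt n).
\]
By \eqref{eq:drift}--\eqref{eq:xistar}, it follows that $\Xi_r=r\theta q\alpha+o(\sqrt n)$ for all $r\le s$. Also $\Xi_r/(N-r)=\Xi_r/N+o(\sigma)$. Substituting in \eqref{eq:b},
\begin{equation}\label{eq:speed}
\frac{c_r-q}\sigma=v_0+t_r+o(1)+O\Big(\frac{\eta d_r}\sigma\Big)\qquad(1\le r\le s).
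\end{equation}
The last terms sum to $O(\eta\ell\rho/\sigma)=O(n^{31/40})=o(b)$.

If $s>b$, then $F_s$ is at least the average of $\phi_{s-b+1},\dots,\phi_s$. Since $t_b=\Delta$, \eqref{eq:speed} gives
\begin{equation}\label{eq:gain}
v_s\ge v_0+t_s-\Delta-o(1).
\end{equation}
If $s\le b$, the same bound follows from $F_s\ge\phi_0$. For $s=\ell$, it gives $v_\ell\ge t_\ell/3$. Finally, sum \eqref{eq:speed}, multiply by $\theta\sigma=\Delta/b$, and use \eqref{eq:gain}:
\[
W_s\le t_sv_0+t_s^2/2+o(1)(t_s+1)\le t_s(v_s+\Delta)-t_s^2/2+o(1)(t_s+1).
\]
This implies \eqref{eq:work} for large $n$.
\end{proof}

\begin{proposition}[Cost of enlargement]\label{prop:core}
Let $n\ge n_0(\alpha,\gamma)$. Let $U$ be a real random variable, independent of $D_0,\dots,D_\ell$, with
\begin{equation}\label{eq:tail}
\pr{U\ge q+v\sigma}\le3e^{-(1+\gamma)v^2/2}\qquad(1\le v\le n^{1/4}).
\end{equation}
Then $\pr{U\ge PF_\ell}\le\delta_n/2$ and, for all $z$,
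\[
\E\sum_{s=0}^{\ell-1}(F_{s+1}-F_s)(z)\ind{U\ge PF_s}\le\frac{150}\gamma\,\pi(z)+\frac{\delta_n}2.
\]
\end{proposition}

\begin{proof}
The first probability is at most $Q(\mathcal G^c)+3e^{-t_\ell^2/18}=o(\delta_n)$.

Since $\gamma\le1$, for every real $v$ we have $\pr{U\ge q+v\sigma}\le3e^{-(1+\gamma)v_+^2/2}+3e^{-\sqrt n/2}$. On $\mathcal G$, use $W_{s+1}\le W_s+1/2$ and \eqref{eq:work}, and maximize over $v_s$:
\[
W_{s+1}-\frac{1+\gamma}2(v_s)_+^2\le1+2\Delta t_s-\frac{\gamma t_s^2}4=\frac54-\frac14\Big(\frac{\gamma s}{4b}-1\Big)^2.
\]
Also $F_{s+1}-F_s\le\phi_{s+1}/b$. By Lemma~\ref{lem:density}, the expectation is at most
\[
\frac{3e^{5/4}\pi(z)}b\sum_{s\ge0}\exp\Big(-\frac14\Big(\frac{\gamma s}{4b}-1\Big)^2\Big)+\frac\ell b\Big(Q(\mathcal G^c)+3e^{-\sqrt n/2}\Big).
\]
The summand is unimodal, so the sum is at most its maximum plus its integral, which is below $1+14.2\,b/\gamma$. For large $n$, the first term is therefore at most $150\pi(z)/\gamma$. The second is $o(\delta_n)$.
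\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Use the construction of Section~\ref{sec:score} with $\gamma=\varepsilon/3$. For $a=v\sigma$ and $1\le v\le n^{1/4}$, the right side of \eqref{eq:betatail} is $\exp(-(1-o(1))mv^2/2N)$. Since $(1+3\gamma)/(1+\gamma)>1+\gamma$, condition \eqref{eq:tail} holds for large $n$. By \eqref{eq:exact}, \eqref{eq:telescope} and Proposition~\ref{prop:core},
\[
\pis(z)\le(1+450/\varepsilon)\,\pi(z)+\delta_n.
\]
This gives \eqref{eq:in}. The same argument applied to $1-\phi$, the functions $F'_s$ and the variable $1-U$ gives \eqref{eq:out}. If the given predictor is not exact, its exact version has a smaller $\pi$, so \eqref{eq:in} still holds.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:near}}\label{app:near}

\begin{proof}
Build the functions $F_s$ from $2n$ points with $\gamma=1$, so that $\sigma^2=q\alpha/2n$. Let $\kappa=\zeta/150$. Let $A=\phi(T',\cdot)$, where $T'$ is a separate sample of $n+\lceil128n/(q\alpha\kappa^2)\rceil$ points. Apply \eqref{eq:score} to the functions
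\[
\tilde F_s=(1-\kappa)A+\kappa F_s\quad(|s|\le\ell),\qquad\tilde F_{-\ell-1}=0,\qquad\tilde F_{\ell+1}=1,
\]
with $m\ge20n/\kappa^2$. Let $U$ be the resulting coverage, and put $U'=(U-(1-\kappa)PA)/\kappa$. Then $U'$ is independent of the first $2n$ points and their deletions. For $|s|\le\ell$, the events $U\ge P\tilde F_s$ and $U'\ge PF_s$ coincide.

If $U'\ge q+v\sigma$, then $U-q\ge\kappa v\sigma/2$ or $|PA-q|>\kappa v\sigma/2$. For $1\le v\le n^{1/4}$, these events have probability at most $e^{-v^2}$ and $2e^{-v^2}$, by \eqref{eq:betatail} and Lemma~\ref{lem:loo}(iii). So $U'$ satisfies \eqref{eq:tail}. Since $\E\tilde F_0=\pi$, \eqref{eq:telescope} and Proposition~\ref{prop:core} give $\pis\le(1+150\kappa)\pi+\delta_n$. The proof of \eqref{eq:out} is symmetric.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:price} (Upper Bounds)}\label{app:upper}

On a finite label space, the expected size is at least the coverage, so $\size(\pi)\ge q$. It therefore suffices to obtain $\pis\le K\pi+O(1/|\Y_n|)$. For the second row of Table~\ref{tab:price}, this is Theorem~\ref{thm:main}.

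\paragraph{First Row}
Take $N=\lceil(1+\varepsilon)n\rceil$ and $m=\lceil\varepsilon n\rceil$. Apply \eqref{eq:score} to $F_{-1}=0$, $F_0=\phi(T_N,\cdot)$ and $F_1=1$, and let $c=PF_0$. Then $F_\tau\le F_0+\tau_+$, and $U=c+\tau(1-c)$ when $\tau>0$. Considering the cases $c\le q+\alpha/2$ and $c>q+\alpha/2$ separately gives
\[
\tau_+\le\frac2\alpha\big(|U-q|+|c-q|\big).
\]
By the beta law and Lemma~\ref{lem:loo}(iii), the mean of the right side is $O(n^{-1/2})$. Hence $\pis\le\pi+O(n^{-1/2})$ for every fixed $\varepsilon>0$, and the price is at most $1$.

\paragraph{Third Row}
We show that there is $K_0=K_0(\alpha)$ such that, for large $n$ and $M\ge K_0n$, a split conformal predictor with $N=4M$ and $m=M$ achieves
\begin{equation}\label{eq:exp}
\pis\le K_0\,\pi+3e^{-\alpha^2M/256}.
\end{equation}
Taking $M$ to be a large multiple of $n$ then makes the price finite. Below, $C_1,C_2,C_3$ are positive constants depending only on $\alpha$. For $1\le v\le\alpha\sqrt n/2$, let $K_v=e^{C_3v^2}$.

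We first claim that, for a suitable $C_3$ and any sample $T$ of size $i\ge3n$, the values $p_u=\phi(T\setminus u,z_u)$ satisfy
\begin{equation}\label{eq:margin}
\frac1i\sum_u\min\{1,K_vp_u\}\ge q+\frac v{\sqrt n}.
\end{equation}
Let $I=\{u:K_vp_u<1\}$ and $\beta=|I|/i$. The claim is immediate if $\beta\le\alpha-v/\sqrt n$. Otherwise, let $H$ count the points of $I$ in a uniform subsample of size $n+1$. Applying \eqref{eq:conformal} to each subsample gives
\[
\frac1i\sum_{u\in I}p_u\ge g:=\frac{\E(H-\alpha(n+1))_+}{n+1}\ge\beta-\alpha.
\]
Shrinking $I$ only decreases $g$. For a second lower bound on $g$, we may thus replace $\beta$ by $\beta'=\lceil(\alpha-v/\sqrt n)i\rceil/i\in[\alpha/2,\alpha]$. Let $f_k$ be the mass function of $\Bin(k,\beta')$. Stirling's formula, with the chi-square bound on the divergence, gives
\[
f_k(h)\ge\frac1{\sqrt{2k}}\exp\Big(-\frac{(h-k\beta')^2}{k\beta'(1-\beta')}\Big)\quad(0\le h\le k),\qquad f_i(i\beta')=O(i^{-1/2}).
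\]
We have $\pr{H=h}=f_{n+1}(h)f_{i-n-1}(i\beta'-h)/f_i(i\beta')$. Summing over $h-\alpha(n+1)\in[\sqrt n,2\sqrt n]$ yields $g\ge C_1n^{-1/2}e^{-C_2v^2}$. Choose $C_3$ so that $(K_v-1)g\ge v/\sqrt n$ for all $v$ in our range. The left side of \eqref{eq:margin} is at least $1-\beta+g+(K_v-1)g$, which proves the claim.

Now let $A=M^{-1}\sum_{i=M}^{2M-1}\phi(T_i,\cdot)$. Apply Lemma~\ref{lem:loo}(i) to $\min\{1,K_v\phi\}$ with $\eta=v/(4\sqrt n)$ and $L=Mv^2/64n$. By \eqref{eq:margin} and concavity, $P\min\{1,K_vA\}\ge q+v/(2\sqrt n)$ except with probability $2e^{-L}$.

Let $\tau_A$ be the threshold for the score $V/A(z)$, taken to be $\infty$ if $A(z)=0$. A calibration score is at most $K_v$ with probability $P\min\{1,K_vA\}$. By Hoeffding's inequality,
\[
\pr{\tau_A>K_v}\le3\exp(-Mv^2/64n).
\]
Let $K^*=K_{\alpha\sqrt n/2}$. If $M\ge128C_3n$, the right side is at most $3K_v^{-2}$, so $\E\min\{\tau_A,K^*\}\le e^{C_3}+3$.

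Finally, build an independent copy $A'$ from the other $2M$ points, and use the score $V/(A+A')$. With the same calibration points and uniform variables, its threshold is at most $\min\{\tau_A,\tau_{A'}\}$. Hence
\[
\pis(z)\le\E\big[\min\{\tau_{A'},K^*\}A(z)\big]+\E\big[\min\{\tau_A,K^*\}A'(z)\big]+\pr{\tau_A>K^*}.
\]
In each expectation the two factors are independent, and $\E A=\E A'=\pi$. This proves \eqref{eq:exp}.\qed

\subsection{Proof for Theorem~\ref{thm:price} (Lower Bounds)}\label{app:lower}

We compare with smoothed full conformal prediction. Given scores $s_1,\dots,s_{n+1}$ computed symmetrically from the sample and the candidate, it includes the candidate with probability
\[
\frac{\#\{i:s_i\ge s_{n+1}\}-\alpha(n+1)}{\#\{i:s_i=s_{n+1}\}},
\]
clipped to $[0,1]$. We also use that a split conformal set $\hat C$ is an initial segment of an ordering of the labels that does not depend on the calibration data. Consequently, for every integer $r\ge0$,
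\begin{equation}\label{eq:order}
q\le\pr{|\hat C|>r}+\pr{\text{the test label is among the first $r$}}.
\end{equation}
This also holds conditionally on the training data and after averaging over a prior on $P$.

\paragraph{A Family That Is Hard to Learn and to Calibrate}
Fix $\varepsilon\in(0,1)$, an integer $h\ge1$ and a number $v>0$. Let $G$ be standard normal, and set
\[
\Psi(v)=\E(G-v)_+,\quad\sigma_n=\sqrt{q\alpha/n},\quad p=q+v\sigma_n,\quad B=\Big\lfloor\frac\alpha{\sigma_n\Psi(v)}\Big\rfloor,\quad d=\lceil(1-\varepsilon/2)n\rceil.
\]
Let $\mathcal X=\mathbb F_2^d$ and $\Y^0=\mathbb F_2^h\times\{0,\dots,B\}$. Since $|\Y^0|=O(\sqrt n)$, we may regard $\Y^0$ as a subset of $\Y_n$ for infinitely many $n$ whenever $|\Y_n|/\sqrt n$ is unbounded.

For a matrix $\Gamma\in\mathbb F_2^{h\times d}$, define $P_\Gamma$ by taking $X$ uniform and $Y=(\Gamma X,\omega)$. Here $\omega$ is independent of $X$, equals $0$ with probability $p$, and is otherwise uniform on $\{1,\dots,B\}$.

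\emph{Full conformal prediction.} Call a sample linear if its labels lie in $\Y^0$ and their first coordinates agree with some linear function of the features. Give a point score $3$ if its label is outside $\Y^0$. Otherwise, give it score $2$ if the other $n$ points form a linear sample but all $n+1$ do not. In the remaining case, give it score $\ind{\omega\ne0}$.

For large $n$, labels outside $\Y^0$ are always excluded under $P_\Gamma$. Except with probability $n2^{d-n+1}$, every $n-1$ of the $n$ observed features span $\mathbb F_2^d$. On this event, a candidate with a wrong first coordinate is the only point with score $2$, and is excluded. A candidate with the correct first coordinate and $\omega\ne0$ is included with probability at most $(H+1-\alpha(n+1))_+/(\alpha n)$, where $H\sim\Bin(n,1-p)$ counts the observed nonzero values of $\omega$. By the central limit theorem and uniform integrability,
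\[
\size(\pi)\le1+\frac{B\sigma_n}\alpha(\Psi(v)+o(1))+o(1)=2+o(1),
\]
uniformly in $\Gamma$.

\emph{Too few training points.} Suppose $N\le(1-\varepsilon)n$, and draw $\Gamma$ uniformly. With probability at least $1-2^{N-d}$, the test feature lies outside the span of the training features. In that case, $\Gamma X$ is uniform given the training data and $X$. Taking $r=\lfloor q2^{h-1}\rfloor$ in \eqref{eq:order} shows that, for some $\Gamma$,
\begin{equation}\label{eq:lbtrain}
\size(\pis)\ge\lfloor q2^{h-1}\rfloor\,(q/2-o(1)).
\end{equation}

\emph{Too few calibration points.} Suppose $m\le(1-\varepsilon)n$, and fix any $\Gamma$. If $j>m$, the set contains all labels. Otherwise, break ties between scores with independent uniform variables. This only shrinks the set, and gives its coverage $U$ the law \eqref{eq:binomial}. Labels with $\omega=0$ have total probability $p$, and every other label has conditional probability at most $1/B$. Therefore
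\[
\size(\pis)\ge B\,\E(U-p)_+\ge B\sigma_n\,\pr{U\ge q+(v+1)\sigma_n}.
\]
Along a subsequence on which $m$ is bounded, the middle term tends to infinity. Along one on which $m\to\infty$, the variable $(U-q)\sqrt{m/q\alpha}$ is asymptotically standard normal. Hence, uniformly over $m\le(1-\varepsilon)n$,
\begin{equation}\label{eq:lbcal}
\size(\pis)\ge\frac{\alpha\,\pr{G\ge(v+1)\sqrt{1-\varepsilon}}}{\Psi(v)}-o(1).
\end{equation}
Since $\Psi(v)\le e^{-v^2/2}$, this ratio tends to infinity with $v$.

If $N+m\le2(1-\varepsilon)n$, then \eqref{eq:lbtrain} or \eqref{eq:lbcal} applies. Both bounds exceed any given constant for suitable $h$ and $v$. So the price is at least $2$ whenever $|\Y_n|/\sqrt n$ is unbounded. Taking $B=0$ and $p=1$ instead uses only $2^h$ labels, and \eqref{eq:lbtrain} then shows that the price is at least $1$ whenever $|\Y_n|\to\infty$.

\paragraph{Fourth Row}
Let the feature be constant, and let $P$ be uniform on $k=\lceil2/q\rceil$ labels. Score each point by minus the number of occurrences of its label among the $n+1$ points. An unseen candidate has the largest possible score and shares it with at most $k$ other points. It is excluded once $\alpha(n+1)\ge k+1$, so $\size(\pi)\le k$.

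Now draw the $k$ labels uniformly from $\Y_n$. We may assume $N\ge1$. With probability at least $k^{-N}$, all training labels coincide. Given such training data, the test label equals the observed one with probability $1/k\le q/2$, and is otherwise uniform on the remaining labels. Taking $r=\lfloor q(|\Y_n|-1)/4\rfloor$ in \eqref{eq:order} shows that, for some $P$,
\[
\size(\pis)\ge k^{-N}\,rq/4.
\]
For $N=O(n)$, this is unbounded whenever $(\log|\Y_n|)/n$ is unbounded.\qed

\subsection{Proof for Corollary~\ref{cor:excess}}\label{app:excess}

\begin{proof}
The first bound is the integral of \eqref{eq:in} over $y$. For the second, we may assume that the predictor is exact, since making it exact does not increase its size. Then $P\pi=P\pis=q$.

Let $\mu(dx,dy)=P_X(dx)\,dy$. By the Neyman--Pearson lemma, there are $\lambda\ge0$ and an oracle $f^*$ with $Pf^*=q$ such that, for the signed measure $\nu=\mu-\lambda P$, we have $f^*=0$ almost everywhere under $\nu^+$ and $f^*=1$ almost everywhere under $\nu^-$. Every $f\in[0,1]$ with $Pf=q$ therefore satisfies
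\[
\size(f)-s^*(P)=\int(f-f^*)\,d\nu=\int f\,d\nu^++\int(1-f)\,d\nu^-.
\]
Apply \eqref{eq:in} to the first integral and \eqref{eq:out} to the second. The additive error is at most $\delta_n(|\Y|+\lambda)$. Finally, $\lambda\alpha\le\int(1-f^*)\,d\mu\le|\Y|$, which gives the stated bound.
\end{proof}

\end{document}
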